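# Hidden Peaks: The Minimal Condition for Adapting to Unknown Smoothness in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that does not know the smoothness of its reward function cannot in general match one that does. The standard remedy is self-similarity, which requires the function to be as rough as its Hölder exponent allows at every scale. We determine the weakest replacement among all conditions that, like self-similarity, constrain the approximation error at each scale. Up to logarithmic factors, a regret target is attainable under such a condition exactly when it passes a pairwise visibility test. The result covers continuum-armed bandits of every smoothness and two-armed contextual bandits that are at most Lipschitz. For continuum-armed classes closed under smoothing, the test says that the exponent apparent at scale $h$ must asymptotically predict the exponent at scale $h^2$. No lower bound on roughness is needed.

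## 1 Introduction

A bandit learner on a continuous domain has to decide how finely to search. If the mean reward on $[0,1]^d$ is $\beta$-Hölder and $\beta$ is known, the optimal regret over $T$ rounds is $T^{(\beta+d)/(2\beta+d)}$ up to logarithms (Kleinberg, 2004; Liu et al., 2021). If $\beta$ is unknown, a region that looks flat and slightly inferior may contain a narrow peak that no pull has hit. Locatelli and Carpentier (2018) proved that this prevents adaptation, and Gur et al. (2022) found a similar obstruction in contextual bandits. Adaptation is restored by *self-similarity*: the error of local polynomial approximation at scale $h$ must be of order $h^\beta$, from below as well as from above (Qian and Yang, 2016; Gur et al., 2022; Cai and Pu, 2022). This excludes polynomials, and every function that is much smoother at some scales than at others. The work of Gur et al. leaves open whether a weaker assumption permits adaptation, and what the minimal one is.

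We answer this question with an idea that Do and Nguyen (2026) introduced for heavy-tailed rewards. They erase the rare part of a reward law and ask how much exploration a learner can afford on what remains. Adaptation is possible when that exploration covers the erased upside. We erase the narrow features of a function instead, and two new effects appear. First, roughness detected anywhere in the domain justifies a larger exploration budget, which may reveal further roughness. Second, there are two detection thresholds. Evidence of roughness can lie where each pull costs a constant, whereas a harmful peak lies where pulls are cheap.

### 1.1 Our results

**The frontier.** The *profile* of a function lists its approximation errors at the dyadic scales. Take any set of profiles and assign a regret target to each. Theorem 3 shows that one policy meets all targets, up to a factor $O(\log^4T)$, if every profile passes the following test. Whenever it cannot be told apart from a second profile within the second profile's target, the peaks that this target leaves undiscovered must be affordable. Conversely, a single pair that fails the test defeats every policy. No monotonicity or convexity of the condition is assumed.

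**The weakest roughness requirement.** Theorem 6 makes the test explicit for conditions that bound roughness from below. Roughness at every scale can be replaced by roughness along an arbitrarily sparse sequence of scales. It has to exclude only the exponents beyond an explicit threshold, and this much is necessary.

**Adaptation without roughness.** Theorem 7 treats continuum-armed classes that contain the smoothed versions of their members, which self-similar classes do not. Adaptation is possible exactly when the apparent exponents at scales $h$ and $h^2$ agree uniformly in the limit. As a consequence, with no assumption beyond smoothness, one policy is nearly optimal on each function outside a bounded number of intervals of horizons (Proposition 8).

Our necessity results concern conditions on the profile. They say nothing about assumptions on the shape or location of the maximum. In the contextual model the margin exponent is known and the smoothness is at most one.

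### 1.2 Related work

**The price of adaptation.** Hadiji (2019) determined the admissible rates over full Hölder classes of continuum-armed problems. Krishnamurthy et al. (2020) and Liu et al. (2021) obtained related trade-offs. These guarantees depend on a function through its exponent, and so cannot separate the functions that obstruct adaptation from those that do not. Our peak on a plateau comes from the lower bounds of Locatelli and Carpentier (2018) and Gur et al. (2022). We add features that realize two prescribed profiles while keeping the instances indistinguishable.

**Self-similarity.** The condition originates in work on confidence sets (Picard and Tribouley, 2000; Giné and Nickl, 2010). It remains the working assumption in recent bandit papers (Cai et al., 2024; Ma and Cai, 2025). For confidence bands, Hoffmann and Nickl (2011) and Bull (2012) proved necessity results, and Theorem 6 has the flavor of their separation conditions. A regret guarantee requires no confidence band, and the price of an observation depends on its location, so those results do not transfer.

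**Other structure.** Adaptation can also rest on a known maximal value (Locatelli and Carpentier, 2018) or on regularity around the maximum (Bull, 2015). These assumptions are not conditions on the profile.

**Techniques.** Our continuum subroutine combines the decreasing resolutions of Hadiji (2019), elimination under misspecification (Lattimore et al., 2020), and barycentric spanners (Awerbuch and Kleinberg, 2008). Our contextual subroutine adds random spot checks to the binned elimination of Perchet and Rigollet (2013).

## 2 Model, profiles and visibility

The horizon $T\ge3$ is known, rewards lie in $[0,1]$, and mean rewards are continuous on $[0,1]^d$. Fix a largest exponent $\rho>0$. We treat two models together.

- **Continuum.** Pulling $x$ returns an independent reward of mean $f(x)$, and $R_T=\mathbb E\sum_t(\max f-f(x_t))$. Here $\rho$ is arbitrary and we set $\alpha=0$.
- **Contextual.** Contexts $X_t$ are i.i.d., two arms have means $f=(f_1,f_2)$, and $R_T$ is the expected regret against the better arm at each context. Put $g=f_1-f_2$. The context density lies in $[1/A,A]$, and $\mathbb P[0<|g(X)|\le\delta]\le A\delta^\alpha$ for all $\delta>0$. Here $\alpha\ge0$, $\rho\le1$ and $\alpha\rho\le1$.

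In both models the optimal regret exponent for known $\beta$ is
$$\zeta(\beta)=1-\frac{\beta(1+\alpha)}{2\beta+d},$$
which is strictly decreasing. See Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for the contextual case.

A *cell of level $j$* is a dyadic cube of side $2^{-j}$. Let
$$e_j(f)=\max_{Q\text{ of level }j}\ \min_{\deg p<\rho}\ \sup_Q|f-p|,\qquad 
\bar e_j(f)=\max\Big\{2^{-\rho j},\ \max_{i\le j}2^{-\rho(j-i)}e_i(f)\Big\},$$
where $p$ is a polynomial. In the contextual model we also maximize over the arms. Passing from $e_j$ to $\bar e_j$ discards smoothness beyond $\rho$.

A *profile* is a sequence $w$ with $w_0=1$, $2^{-\rho}w_j\le w_{j+1}\le w_j$ and $w_j\to0$. Every $\bar e(f)$ is a profile. For $A\ge1$, let $\mathcal F_A(w)$ be the set of instances with $w_j/A\le\bar e_j(f)\le Aw_j$ for all $j$, using the same $A$ in the contextual assumptions. A $\beta$-Hölder function with $\beta\le\rho$ has $\bar e_j(f)\le L2^{-\beta j}$ for some $L$. Dyadic self-similarity places it in $\mathcal F_A((2^{-\beta j})_j)$.

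Constants $c,C$ may change from line to line. They never depend on $T$, on a budget, or on a profile.

A budget $B\ge1$ determines two thresholds. The first is the uniform accuracy obtainable from $B$ observations,
$$\eta_B(w)=\min_j\Big(w_j+\sqrt{2^{jd}/B}\Big).$$
For the second, put
$$\Delta_s=2^{-\rho s},\qquad j_w(s)=\min\{j:w_j\le\Delta_s\},\qquad c_w(s)=2^{dj_w(s)}\Delta_s^{\alpha-1}.$$
The number $c_w(s)$ is the regret of searching the near-optimal region for peaks of height $\Delta_s$. We have $c_w(0)=1$ and $j_w(s+1)\ge j_w(s)+1$, so $c_w(s+1)\ge2^\rho c_w(s)$. Let $s_B\ge1$ be the first $s$ with $c_w(s)>B$. Then
$$B\Delta_{s_B}\ge2^{-\rho}.\tag{1}$$
The *hidden loss* per round is
$$H_B(w)=\Delta_{s_B}\quad\text{(continuum)},\qquad H_B(w)=\Delta_{s_B}^\alpha/B\quad\text{(contextual)}.$$
Both $\eta_B$ and $H_B$ are nonincreasing in $B$.

Our benchmark for a known profile is $M_T(w)=\max_s\min\{c_w(s),T\Delta_s^{1+\alpha}\}\ge1$. If $w_j\le L2^{-\beta j}$ for all $j$, with $0<\beta\le\rho$, then
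$$c_w(s)\le2^dL^{d/\beta}\Delta_s^{-(\beta+d-\alpha\beta)/\beta},\qquad M_T(w)\le2^dL^{1+\alpha}T^{\zeta(\beta)}.\tag{2}$$
The second bound replaces the minimum by a geometric mean with weights $1-\zeta(\beta)$ and $\zeta(\beta)$. It also holds trivially for $\beta=0$.

**Definition 1 (Confusable profiles).** For $a\ge1$, profiles $w,w'$ are *$(B,a)$-confusable* if, for every $j$,
$$w_j\le a\big(w'_j+\eta_B(w)\big)\qquad\text{and}\qquad w'_j\le a\big(w_j+\eta_B(w')\big).$$

**Definition 2 (Visibility).** A *condition* is any set $\mathcal W$ of profiles. A *target* is a real function $b\ge M_T$ on $\mathcal W$. The *exposure* of $w\in\mathcal W$ is
$$h_a(w)=\sup\big\{T H_{b(w')}(w):\ w'\in\mathcal W,\ b(w')\le2b(w),\ w\text{ and }w'\text{ are }(b(w'),a)\text{-confusable}\big\}.$$
The target is *$(a,\kappa)$-visible* if $h_a\le\kappa b$ on $\mathcal W$.

## 3 The frontier

**Theorem 3 (Profile frontier).** The following hold in both models.

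(i) *Achievability.* For every $A$ there are $a$ and $C$ such that, for every condition, horizon and target, a single policy satisfies
$$R_T\le C\big(b(w)+h_a(w)\big)\log^4T\qquad\text{on }\mathcal F_A(w),\text{ for all }w\in\mathcal W.$$

(ii) *Profile-by-profile converse.* For every $a$ there is $A$ with the following property. Let $w,w'$ be $(B,a)$-confusable, and let a policy have $R_T\le B$ on $\mathcal F_A(w')$. Then on some instance of $\mathcal F_A(w)$,
$$R_T\ge TH_B(w)/A-B.$$
In particular, a target that is met on every $\mathcal F_A(w)$, $w\in\mathcal W$, is $(a,3A)$-visible.

*Proof of (ii).* Put $\Delta=\Delta_{s_B}$ and $H=H_B(w)$, both computed for $w$. We may assume $TH\ge AB$. Rewards are Bernoulli and contexts are uniform. We specify one function $F$. It is the mean reward in the continuum model. In the contextual model it is $f_1$, with $f_2\equiv1/2$, and a "pull in a region" means a pull of arm 1 at a context in that region. Let $\tau\le1/16$ be a small absolute constant.

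*Towers.* Fix a smooth $\varphi$ with values in $[0,1]$, supported inside the unit cube and equal to $1$ on $[1/4,3/4]^d$. Write $\varphi_Q$ for its rescaled copy on a cube $Q$. For a profile $u$ and a cell $Q$ of level $k+4$, choose disjoint cells $Q_j\subset Q$ of levels $j+5$, $j\ge k$, and set
$$G_{u,Q}=\sum_{j\ge k}u_j\varphi_{Q_j}.$$
This function is continuous, with values in $[0,u_k]$.

*The base function.* The *plateau* is $P=[0,\ell)^d$, where $\ell$ is the power of two in $(\Delta^{\alpha/d}/16,\Delta^{\alpha/d}/8]$. Let $Q_0$ be a cell of level 4 in $\{x_1\ge3/4\}$, and put
$$F_0=\tfrac12-\tau\Delta-\tfrac14\chi+D+\tau G_{\min(w,w'),Q_0}.$$
In the continuum model, $\chi$ is a fixed smooth step from $0$ on $\{x_1\le1/4\}$ to $1$ on $\{x_1\ge1/2\}$, and $D=\tau\Delta\varphi_{[1/8,1/4]^d}$ is a decoy that raises the maximum to $1/2$. In the contextual model, $\chi=\min\{1,(4\operatorname{dist}_\infty(x,P))^\rho\}$ and $D=0$.

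*The hidden features.* Let $k$ be the first level with $w_k^2\le2^{kd}/B$, and define $k'$ likewise for $w'$. Split $P$ into $N$ equal cells, where $N\ge1$ is the least power of $2^d$ that is at least $B\Delta$. By (1), each has volume at least $c\Delta^{\alpha-1}/B$. For one such cell $Q_*$, and cells $Q,Q'$ of levels $k+4,k'+4$ in $V=\{1/2\le x_1<3/4\}$, define
$$F'=F_0+\tau G_{w',Q'},\qquad F=F_0+\tau G_{w,Q}+\tau\Delta\psi .$$
In the continuum model $\psi=2\varphi_{Q_*}$. In the contextual model
$$\psi=1+\operatorname{sgn}(2y-1)|2y-1|^\rho,\qquad y(x)=\min\{1,\,4\operatorname{dist}_\infty(x,Q_*^c)/\operatorname{side}(Q_*)\}.$$
In both cases $0\le\psi\le2$, $\psi$ vanishes off $Q_*$, and $\psi=2$ on the concentric cube $Q_*^\circ$ of half the side. Appendix A shows that $F\in\mathcal F_A(w)$ and $F'\in\mathcal F_A(w')$ for large $A$, wherever the three cells are placed.

*Change of measure.* Let $\Omega$ be the event that the policy makes fewer than $n_V=\lceil64B\rceil$ pulls in $V$ and fewer than $n_P=\lceil8B/(\tau\Delta)\rceil$ pulls in $P$. Under $F'$ these pulls cost at least $1/8$ and $\tau\Delta$ respectively. Markov's inequality gives $\mathbb P_{F'}[\Omega]\ge3/4$.

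Stop the interaction when either count reaches its threshold, or at time $T$. The stopped transcript determines $\Omega$. Choose each of $Q,Q',Q_*$ to minimize its expected number of pulls in the stopped interaction under $F_0$. These expectations are then at most $n_V2^{-kd}$, $n_V2^{-k'd}$ and $n_P/N$.

All means lie in $[1/8,7/8]$, where the Bernoulli divergence is at most ten times the squared difference of the means. By the chain rule, the stopped transcripts satisfy
$$\mathrm{KL}(\mathbb P_{F_0}\Vert\mathbb P_{F'})\le650\tau^2,\qquad 
\mathrm{KL}(\mathbb P_{F_0}\Vert\mathbb P_{F})\le650\tau^2+40\tau^2\Delta^2\frac{n_P}{N}\le650\tau^2+360\tau .$$
For small $\tau$, Pinsker's inequality bounds both total variation distances by $1/8$. Hence $\mathbb P_F[\Omega]\ge1/2$.

*Regret under $F$.* In the continuum model each pull outside $P$ costs at least $\tau\Delta$. For large $A$, the assumption $T\Delta\ge AB$ gives $n_P\le T/2$, so $R_T\ge\tau TH/4$.

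In the contextual model, the number $Z$ of contexts in $Q_*^\circ$ is binomial, with
$$\mathbb EZ\ge cTH/\Delta\ge cAB/\Delta\ge\max\{16,4n_P\}$$
for large $A$. By Chebyshev's inequality, $\Omega\cap\{Z\ge\mathbb EZ/2\}$ has probability at least $1/4$. On this event arm 2 is played at least $\mathbb EZ/4$ times in $Q_*^\circ$, at cost $\tau\Delta$ each time. Thus $R_T\ge c\tau TH$. In both models the claim follows for large $A$. ∎

Part (i) is proved in Section 4. Together the two parts identify the minimal condition.

**Corollary 4 (Class frontier).** Let $(b_T)$ be targets on a condition $\mathcal W$. The following are equivalent.

(a) For every $A$ there are $m\ge1$ and policies with $R_T\le b_T(w)\log^mT$ on $\mathcal F_A(w)$, for all large $T$ and all $w\in\mathcal W$.

(b) For every $a$ there is $m\ge1$ such that $b_T\log^mT$ is $(a,\log^mT)$-visible for all large $T$.

Part (ii) gives (a) ⇒ (b), and part (i) gives (b) ⇒ (a). Smoothness adaptation is the case in which $b_T(w)$ is the Hölder rate in (2).

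## 4 One learner for every condition

The learner first selects a budget and then runs the following subroutine, which is constructed in Appendix B.

**Lemma 5 (Spending a budget).** For every $A$, $B\ge1$ and $T$, one policy satisfies
$$R_T\le C\big(B+M_T(w)+TH_B(w)\big)\log^4T$$
on $\mathcal F_A(w)$, simultaneously for all profiles $w$.

Here and in Appendix B, put $\lambda=C_0\log T$. Each average that we form has a stated accuracy $\sigma\le1$. Given the past, it averages i.i.d. variables in $[-2,2]$ whose number is fixed or binomial, with mean at least $\lambda/(A\sigma^2)$. By the Chernoff and Hoeffding bounds, it misses their expectation by more than $\sigma$ with probability at most $3e^{-c\lambda}$.

Only polynomially many averages are formed. For large $C_0$, all are therefore accurate except with probability $1/T$, which adds at most one to the regret. We replace each reward by a Bernoulli variable with that mean. All choices then depend on finitely many discrete statistics and are measurable.

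**Selecting the budget.** Run stages $B=1,2,4,\dots$. Stage $B$ measures each level $J$ with $2^{Jd}\le B$ to accuracy $\sigma_J=\sqrt{2^{Jd}/B}$.

- In the continuum model, fix a finite set of interior nodes of the unit cube that determines polynomials of degree below $\rho$. Copy it into every cell of level $J$, and pull each node $\lceil\lambda\sigma_J^{-2}\rceil$ times. An instance *fits* the stage if each average is within $\sigma_J$ of its value at the node.
- In the contextual model, play each arm for $\lceil\lambda B\rceil$ rounds and average its rewards in each cell of level $J$. An instance *fits* if each average is within $\sigma_J$ of the interval between the infimum and supremum of that arm's mean on the cell.

Stop at the first stage that is fitted by some $f'\in\mathcal F_A(w')$ with $w'\in\mathcal W$ and $b(w')\le B$. Use the policy of Lemma 5 with this $B$ for the remaining rounds.

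*Proof of Theorem 3(i).* Let $f\in\mathcal F_A(w)$ be the true instance. We may assume $b(w)\le T$. When the averages are accurate, $f$ fits every stage. The selection therefore stops with $b(w')\le B\le2b(w)$ after at most $Cb(w)\log^2T$ rounds, unless the horizon ends first.

Both $f$ and $f'$ fit the last stage. We claim that, for all $j$ and $J$,
$$e_j(f)\le C\big(e_j(f')+e_J(f)+\sigma_J\big).\tag{3}$$
This is trivial if $j>J$ or $\sigma_J>1$. Otherwise take a cell $Q$ of level $j$ and a best polynomial $p$ for $f'$ on $Q$. On any subcell of level $J$, let $p_1$ be a best polynomial for $f$. Then
$$|p-p_1|\le e_j(f')+2\sigma_J+e_J(f)$$
at the nodes of that subcell. By equivalence of norms on polynomials, the bound holds on the whole subcell up to a constant factor. In the contextual model $p$ and $p_1$ are constants, and the bound holds directly, arm by arm. So $p$ approximates $f$ throughout $Q$ to the accuracy in (3).

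Minimizing (3) over $J$ gives $e_j(f)\le CA(w'_j+\eta_B(w))$. The same bound holds for $\bar e_j(f)$, because $2^{-\rho(j-i)}w'_i\le w'_j$. Exchanging $f$ and $f'$ shows that $w$ and $w'$ are $(B,a)$-confusable with $a=CA^2$.

Since $b(w')\le B$, they are also $(b(w'),a)$-confusable. Hence $TH_B(w)\le TH_{b(w')}(w)\le h_a(w)$, and Lemma 5 completes the proof. ∎

## 5 Explicit forms of visibility

We first consider conditions that demand roughness. Let $I\subset(0,\rho]$ be compact. A *roughness requirement* assigns to each $\beta\in I$ a nonempty set $\mathcal W_\beta$ of profiles bounded by $(2^{-\beta j})_j$. With each member, the set must contain every larger profile obeying this bound. Self-similarity is the smallest possible choice.

The requirement *permits adaptation* if, for every $A$, one sequence of policies has worst-case regret at most $T^{\zeta(\beta)+o(1)}$ on $\bigcup_{w\in\mathcal W_\beta}\mathcal F_A(w)$ for each $\beta\in I$. Put
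$$z(\beta)=\zeta(\beta)\quad\text{(continuum)},\qquad z(\beta)=\zeta(\beta)\,\frac{\beta(1+\alpha)}{\beta+d}\quad\text{(contextual)}.$$

**Theorem 6 (The weakest roughness requirement).** A roughness requirement permits adaptation if and only if
$$\lim_{k\to\infty}\ \inf_{w\in\mathcal W_\beta}\ \max_{j\le k}\,2^{\gamma j}w_j=\infty\qquad\text{for all }\beta,\gamma\in I\text{ with }\zeta(\gamma)<z(\beta).\tag{4}$$

For a single lower envelope $w\ge u$, the criterion reads $\limsup_j2^{\gamma j}u_j=\infty$. In the continuum model it is required for every $\gamma>\beta$ in $I$. In the contextual model $z(\beta)<1/2$, so only exponents $\gamma>d/(2\alpha)$ can matter, and within our range these occur only for $d=1$. For example, when $d=\alpha=1$, the exponent $\gamma=1$ must be excluded exactly for $1/2<\beta<1$.

We next drop all lower bounds on roughness, and work in the continuum model. For $L\ge1$, the *apparent exponent* at level $j$ is
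$$\beta_j^L(w)=\max\{\beta\in[0,\rho]:\ w_i\le L2^{-\beta i}\text{ for all }i\le j\}.$$
It is nonincreasing in $j$, with limit $\beta^L(w)$. The *smoothing* $w^{[k]}$ equals $w$ up to level $k$ and equals $w_k2^{-\rho(j-k)}$ at levels $j>k$. It erases the features finer than $2^{-k}$, and $\beta^L(w^{[k]})=\beta^L_k(w)$.

Call $\mathcal W$ *adaptable* if, for all $A,L\ge1$, all $\varepsilon>0$ and all large $T$, one policy has $R_T\le T^{\zeta(\beta^L(w))+\varepsilon}$ on $\mathcal F_A(w)$ for every $w\in\mathcal W$.

**Theorem 7 (Scale $h$ must predict scale $h^2$).** In the continuum model, a condition $\mathcal W$ closed under smoothing is adaptable if and only if
$$\lim_{j\to\infty}\ \sup_{w\in\mathcal W}\big(\beta_j^L(w)-\beta_{2j}^L(w)\big)=0\qquad\text{for every }L\ge1.\tag{5}$$
Sufficiency holds without closure under smoothing.

Appendix C proves both theorems.

## 6 Consequences and conclusion

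The apparent exponent is monotone and bounded, so it can drop substantially only a bounded number of times. This limits how often the impossibility of adaptation can affect any one function.

**Proposition 8 (No visibility assumption).** In the continuum model, fix $L\ge1$. One sequence of policies has the following property. For each $\varepsilon\in(0,1]$ there are $T_0$ and $K$ such that every $f$ with $\bar e_j(f)\le L2^{-\beta j}$ for all $j$, where $\beta\le\rho$, satisfies
$$R_T\le T^{\zeta(\beta)+2\varepsilon}$$
for all $T\ge T_0$ outside at most $\rho/\varepsilon$ intervals $[T_i,T_i^K]$. The constants $T_0,K$ do not depend on $f$ or $\beta$.

**Examples.** Fix an arbitrarily sparse infinite set $\Lambda$ of levels. Consider the profiles that are bounded by $2^{-\beta j}$ for some $\beta\le\rho$, with equality on $\Lambda$. They satisfy (5), because
$$0\le\beta_j^L-\beta\le\frac{\log_2L}{\max(\Lambda\cap[1,j])}.$$
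Smoothing cannot increase the difference in (5), so all their smoothings may be added. The result is an adaptable class that contains the self-similar profiles and the profile of smooth functions.

In the other direction, fix $0<\beta_0<\rho$ and require $w_{j+1}\le2^{-\beta_0}w_j$ for all $j$. This is a uniform-norm analogue of the polished tail condition of Szabó et al. (2015), which supports adaptive confidence sets. It is not adaptable here. A profile that decays at rate $\rho$ up to level $j$ and at rate $\beta_0$ afterwards has $\beta^1_j-\beta^1_{2j}=(\rho-\beta_0)/2$.

**Conclusion.** Among conditions on the profile, adaptation is possible exactly when the roughness that a learner can afford to detect justifies searching for the peaks that matter. Two questions remain. Does the contextual frontier take the same form for exponents above one? What replaces it for conditions that also constrain the geometry of the near-optimal set?

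## Appendix A. The instances of the converse

We verify $F\in\mathcal F_A(w)$. The argument for $F'$ is the same, without the peak.

**Upper bound on the profile.** Write $[u]$ for the $\rho$-Hölder seminorm of $u$, taken on its derivatives of order $\lceil\rho\rceil-1$. Taylor's theorem gives $e_j(u)\le C[u]2^{-\rho j}$.

Suppose $u=\sum_iu_i$, where the terms have disjoint supports and
$$\|u_i\|_\infty\le Cw_i,\qquad [u_i]\le Cw_i2^{\rho i}.\tag{6}$$
The terms with $i\ge j$ sum to a function bounded by $Cw_j$. The others sum to a function whose seminorm is at most twice the largest of theirs. Since $w_i2^{\rho i}$ is nondecreasing, that seminorm is at most $Cw_j2^{\rho j}$. Hence $e_j(u)\le Cw_j$.

Both towers in $F$ have the form (6). Each of $\chi$ and $D$ is a single term with $i=0$. The peak is a single term with $i=J:=j_w(s_B)$. Indeed, its height is controlled by $\Delta<w_{J-1}\le2^\rho w_J$, and $c_w(s_B)>B$ gives
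$$\operatorname{vol}(Q_*)\ge c\Delta^{\alpha-1}/B\ge c2^{-Jd}.$$
Subadditivity of $e_j$ now gives $e_j(F)\le Cw_j$, and therefore $\bar e_j(F)\le Cw_j$.

If $w_j\le L2^{-\beta j}$, the same computation with the $\beta$-Hölder seminorm places $F$ in a $\beta$-Hölder ball of radius $O(L)$. The converse thus uses ordinary Hölder functions.

**Lower bound on the profile.** On each cell $Q_j$ of a tower $G_{u,Q}$, the function $F$ equals a constant plus $\tau u_j\varphi_{Q_j}$. As $\varphi$ is not a polynomial, $e_i(F)\ge c\tau u_j$ for $i\le j$. The two towers therefore give
$$e_j(F)\ge c\tau\max\{\min(w_j,w'_j),\ w_{\max(j,k)}\}.$$
This suffices for $j\ge k$. For $j<k$, minimality of $k$ gives $\eta_B(w)\le2w_{k-1}\le2^{1+\rho}w_k$. Confusability then yields $w_j\le Ca(\min(w_j,w'_j)+w_k)$. Thus $e_j(F)\ge c\tau w_j/a$ for every $j$.

**Margin.** In the contextual model $|g|\ge1/8$ on $\{x_1\ge1/2\}$, and it is enough to treat $\delta<1/8$.

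If $\delta\ge\tau\Delta$, then $\{|g|\le\delta\}\subset\{\chi\le4\delta\}$. This set has volume at most $(\ell+(4\delta)^{1/\rho})^d\le C(\delta/\tau)^\alpha$.

If $\delta<\tau\Delta$, then $\{|g|\le\delta\}$ is the shell $\{|2y-1|\le(\delta/(\tau\Delta))^{1/\rho}\}$ inside $Q_*$. Its volume is at most $C\operatorname{vol}(Q_*)(\delta/(\tau\Delta))^{1/\rho}\le C(\delta/\tau)^\alpha$, because $\operatorname{vol}(Q_*)\le\Delta^\alpha$ and $1/\rho\ge\alpha$. ∎

## Appendix B. Proof of Lemma 5

We may assume $B\le T$. Fix an instance in $\mathcal F_A(w)$ and write $H=H_B(w)$.

### B.1 Continuum model

Let $m$ be the dimension of the space of polynomials of degree below $\rho$, and put $E=A+2m(A+1)$. Start with $S_0=[0,1]^d$.

In phase $s$, if $B\Delta_s<1$, play any point of $S_s$ until the end. Otherwise let $J_s$ be the largest level with $2^{J_sd}\le B\Delta_s$. In each cell $Q$ of that level meeting $S_s$, choose at most $m$ points $x_i\in S_s\cap Q$ such that
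$$p(x)=\sum_i\theta_i(x)p(x_i),\qquad|\theta_i(x)|\le2,$$
for all $x\in S_s\cap Q$ and all polynomials $p$ of degree below $\rho$. To find them, take the evaluation functionals of the points of $S_s\cap Q$, and choose among them a basis of their span whose absolute determinant is at least half the supremum. Cramer's rule bounds the coefficients.

Pull each $x_i$ exactly $\lceil\lambda\Delta_s^{-2}\rceil$ times, obtaining an average $\bar Y_i$ of accuracy $\Delta_s$. Put $\hat f=\sum_i\theta_i\bar Y_i$ on $S_s\cap Q$, and
$$S_{s+1}=\{x\in S_s:\ \hat f(x)\ge\sup\nolimits_{S_s}\hat f-2E\Delta_s\}.$$
These sets are nested and nonempty.

For $s<s_B$, the inequality $c_w(s)\le B$ gives $J_s\ge j_w(s)$. Hence $e_{J_s}(f)\le A\Delta_s$, and $|\hat f-f|\le E\Delta_s$ on $S_s$. By induction, $S_{s+1}$ contains a maximizer and all its points are $4E\Delta_s$-optimal.

Such a phase makes at most $2m\lambda B/\Delta_s$ pulls, each costing at most $C\Delta_s$. Only $O(\log T)$ phases can begin, since phase $s$ lasts at least $\Delta_s^{-2}$ rounds. All pulls after phase $s_B-1$ lie in $S_{s_B}$ and cost at most $CH$. Thus $R_T\le C(B\log^2T+TH)$. ∎

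### B.2 Contextual model

To *explore* is to play a uniformly random arm and record twice the reward, with a minus sign for arm 2. Given $X$, the record has mean $g(X)$, and the round costs at most $|g(X)|$. Put $\bar g(Q)=\mathbb E[g(X)\mid X\in Q]$ and
$$E=4A+2,\qquad E'=8A+5,\qquad N_s=B\Delta_s^{1-\alpha}.$$

**The policy.** For $n=1,2,4,\dots$, run an epoch of $\lceil C\log T\rceil$ blocks of $n$ rounds. Each epoch outputs a rule mapping contexts to arms. Rounds that do not explore follow the previous epoch's rule, which is arbitrary at first.

An epoch starts with level $j=0$ and $S_0=[0,1]^d$. At layer $s=0,1,\dots$, let $J_s$ be the largest level with $2^{J_sd}\le n\Delta_s^2/\lambda$. Exploration in the epoch ends as soon as $J_s$ is undefined or $j>J_s$. A layer has three steps.

1. *Check.* Mark each level-$J_s$ cell of $S_s$ independently with probability $\pi_s=\min\{1,\lambda N_s2^{-J_sd}\}$. For one block, explore at all contexts in marked cells, and compute their averages $\tilde g$.
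2. *Fit.* For one block, explore at contexts in $S_s$ with probability $2^{(j-J_s)d}$, and compute averages $\hat g$ on the level-$j$ cells of $S_s$. Accept $j$ if $|\hat g-\tilde g|\le E\Delta_s$ on every marked cell. Otherwise increase $j$ by one and repeat this step.
3. *Eliminate.* Put $S_{s+1}=\{x\in S_s:|\hat g(x)|\le E'\Delta_s\}$. Assign to each removed cell the arm indicated by the sign of $\hat g$.

The output rule plays arm 1 wherever no arm was assigned. There are $O(\log T)$ layers and increases of $j$, so the blocks suffice. All averages in layer $s$ have accuracy $\Delta_s$.

**What the checks certify.** Let $U_{s,j}$ be the union of the level-$J_s$ cells $Q\subset S_s$ with
$$|\bar g(Q)-\bar g(Q^j)|>(E+2)\Delta_s,$$
where $Q^j$ is the ancestor of $Q$ at level $j$. This set is determined before the marks are drawn. If its volume is at least $1/N_s$, it contains a marked cell except with probability $e^{-\lambda}$. A marked cell in $U_{s,j}$ forces rejection of $j$. After adding these failures to the exceptional event, every accepted level satisfies $\operatorname{vol}(U_{s,j})<1/N_s$.

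Let $s_*$ be the first $s$ with $2^{dj_w(s)}>n\Delta_s^2/\lambda$. For $s<s_*$ we have $j_w(s)\le J_s$. The oscillation of $g$ on a cell of level $j_w(s)$ is at most $4A\Delta_s$, so that level is never rejected. By induction, every layer $s<s_*$ is completed with an accepted level $j\le j_w(s)$.

For these layers define
$$W_s=\{x\in S_s:|g(x)-\hat g(x)|>E'\Delta_s\}.$$
If $x\in W_s$, the whole level-$j_w(s)$ cell containing $x$ lies in $U_{s,j}$, because $E'-4A-1=E+2$. Hence $\operatorname{vol}(W_s)<1/N_s$. Moreover, $W_s$ can be nonempty only if $2^{dj_w(s)}>N_s$, that is, only if $s\ge s_B$.

A point of $S_s\setminus W_s$ is either assigned the better arm or retained with $|g|\le2E'\Delta_s$. Thus $|g(x)|\le C\Delta_s$ at the first layer $s$ with $x\in W_s$. Writing $W=\bigcup_{s<s_*}W_s$, we obtain
$$\int_W|g|\,d\mathbb P_X\le C\sum_{s_B\le s<s_*}\frac{\Delta_s}{N_s}\le C\lambda H .$$
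The margin condition then gives, for $s\le s_*$,
$$\int_{S_s}|g|\,d\mathbb P_X\le C\big(\Delta_s^{1+\alpha}+\lambda H\big).\tag{7}$$
Inequality (7) uses only the layers before $s$, so it applies conditionally on the past.

**Counting.** Maximality of $J_s$ gives $n2^{-J_sd}\le2^d\lambda\Delta_s^{-2}$. For $s<s_*$, by (7), exploration in a check block has expected cost at most
$$Cn\pi_s(\Delta_s^{1+\alpha}+\lambda H)\le C\lambda^2B+C\lambda TH.$$
In a fit block the expected cost is at most
$$C\lambda\min\{c_w(s),n\Delta_s^{1+\alpha}\}+C\lambda TH\le C\lambda(M_T(w)+TH).$$
Exploration in later layers, and all errors of the output rule, are confined to $S_{s_*}\cup W$. The definition of $s_*$ gives
$$n\Delta_{s_*}^{1+\alpha}\le\min\{\lambda c_w(s_*),T\Delta_{s_*}^{1+\alpha}\}\le\lambda M_T(w).$$
These contributions are therefore at most $C\lambda(M_T(w)+TH)$ per block of this epoch or the next. The arbitrary first rule costs $O(\log T)$. Summing over the $O(\log^2T)$ blocks proves the lemma. ∎

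## Appendix C. The explicit criteria

### C.1 Proof of Theorem 6

Put $q=\beta/(\beta+d)$ in the continuum model and $q=(\beta+d)/(\beta+d-\alpha\beta)$ in the contextual model. Then $1-qz(\beta)=\zeta(\beta)$. By (2), $H_B(w)\le CB^{-q}$ for $w\in\mathcal W_\beta$.

**Sufficiency.** On $\mathcal W=\bigcup_\beta\mathcal W_\beta$, let $\beta(w)=\sup\{\beta:w\in\mathcal W_\beta\}\in I$. Apply Theorem 3(i) to $b(w)=2^dT^{\zeta(\beta(w))}$, which is a target by (2).

Fix $\beta$ and $\varepsilon>0$. Suppose the set $\{\gamma\in I:\zeta(\gamma)\le z(\beta)-\varepsilon\}$ is nonempty, and let $\gamma_0$ be its least element. By (4), there is $k$ such that $\max_{j\le k}2^{\gamma_0j}w_j>2a$ on $\mathcal W_\beta$.

All targets exceed $T^{\zeta(\rho)}$, so $\eta_{b(w')}(w)\le2^{-\gamma_0k}$ for large $T$, uniformly over $w\in\mathcal W_\beta$ and $w'\in\mathcal W$. Confusability with a profile having $\beta(w')\ge\gamma_0$ would then give $w_j\le2a2^{-\gamma_0j}$ for all $j\le k$, which is impossible.

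Thus every confusable $w'$ has $b(w')\ge T^{z(\beta)-\varepsilon}$. This also holds when the set above is empty. It follows that $h_a(w)\le CT^{\zeta(\beta)+q\varepsilon}$ on $\mathcal W_\beta$, as required.

**Necessity.** Suppose (4) fails for a pair $\beta,\gamma$. Then $\gamma>\beta$, since $z(\beta)\le\zeta(\beta)$. There is $a\ge1$ such that, for every $k$, some $u\in\mathcal W_\beta$ has $u_j\le a2^{-\gamma j}$ for all $j\le k$.

Put $B=T^{\zeta(\gamma)+\varepsilon}$ and let $k$ be the first level with $2^{k(\beta+d-\alpha\beta)}>B$. With the corresponding $u$, set
$$w'_j=2^{-\gamma j},\qquad w_j=\max\{u_j,\ 2^{-\gamma j},\ 2^{-\beta\max(j,k)}\}.$$
Upward closure gives $w'\in\mathcal W_\gamma$ and $w\in\mathcal W_\beta$. Since $B\le2^{k(2\beta+d)}$, we have $\eta_B(w)\ge2^{-\beta k}$. The two profiles are therefore $(B,a)$-confusable.

For $j\ge k$ we have $w_j=2^{-\beta j}$. The first $s$ with $\Delta_s<2^{-\beta k}$ therefore has
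$$c_w(s)\ge\Delta_s^{-(\beta+d-\alpha\beta)/\beta}>B.$$
Hence $\Delta_{s_B}\ge2^{-\rho}2^{-\beta k}$ and $H_B(w)\ge cB^{-q}$.

If adaptation were possible, Theorem 3(ii) would give $T^{1-q(\zeta(\gamma)+\varepsilon)}\le CT^{\zeta(\beta)+\varepsilon}$ for large $T$. This is false for small $\varepsilon$, because $\zeta(\gamma)<z(\beta)$. ∎

### C.2 Proof of Theorem 7 and Proposition 8

In the continuum model, every level $k$ satisfies
$$2^{-\rho}\min\{w_k,2^{kd}/B\}\le H_B(w)\le\max\{w_k,2^{kd}/B\}.\tag{8}$$
Indeed, $c_w(s)>B$ when $\Delta_s$ is below the minimum, and $c_w(s)\le B$ when $\Delta_s$ is at least the maximum.

**Sufficiency.** Use the target $b(w)=2^dL\,T^{\zeta(\beta^L(w))}\ge\sqrt T$, with $a$ from Theorem 3(i). Fix $\varepsilon\in(0,1]$ and put
$$L'=2aL,\qquad t=\log_2T,\qquad\theta=\min\{1,\varepsilon/(10d\rho)\}.$$
We claim that for all large $T$, whatever $\mathcal W$ is,
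$$\beta^{L'}_{\lfloor\theta t\rfloor}(w)-\beta^{L'}_{\lceil t\rceil}(w)\le\varepsilon\quad\Longrightarrow\quad h_a(w)\le CT^\varepsilon b(w).\tag{9}$$

Let $\tilde\beta=\beta^{L'}_{\lceil t\rceil}(w)\ge\beta^L(w)$. If $\tilde\beta\le\varepsilon$, then $b(w)\ge T^{1-\varepsilon}$, and the claim follows from $H_B\le1$.

Otherwise take $w'$ as in the definition of $h_a(w)$, and put $B=b(w')$ and $\gamma=\beta^L(w')$. Evaluating $\eta_B$ at level $\lfloor t/(4d)\rfloor$ gives, for large $T$,
$$\eta_B(w)\le2L'T^{-\varepsilon/(4d)}+T^{-1/8}\le T^{-\varepsilon/(10d)}.$$
For $j\le\theta t$ this is at most $2^{-\gamma j}$, so confusability gives $w_j\le L'2^{-\gamma j}$. Thus $\beta^{L'}_{\lfloor\theta t\rfloor}(w)\ge\gamma$, and $\tilde\beta\ge\gamma-\varepsilon$.

Applying (8) at $k=\lfloor t/(2\gamma+d)\rfloor$ now gives $TH_B(w)\le CT^{\zeta(\gamma)+\varepsilon}\le CT^\varepsilon B$. Since $B\le2b(w)$, this proves (9).

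Under (5), the left side of (9) holds uniformly on $\mathcal W$ for large $T$, because a bounded number of doublings leads from $\lfloor\theta t\rfloor$ past $\lceil t\rceil$. Theorem 3(i) then gives adaptability.

**Proposition 8.** Let $\mathcal W$ contain all profiles, take $A=1$, and apply (9) to $w=\bar e(f)$. For $T\ge T_0$, the stated bound can fail only if $\beta^{L'}_j(w)$ drops by more than $\varepsilon$ between the levels $\lfloor\theta t\rfloor$ and $\lceil t\rceil$.

Put $K=3/\theta$. Let $T_1$ be the first such horizon, and let $T_{i+1}$ be the first one beyond $T_i^K$. Their ranges of levels have disjoint interiors, and the total drop is at most $\rho$. There are therefore at most $\rho/\varepsilon$ of them.

**Necessity.** Suppose that for some $L$ and $\delta>0$, and for arbitrarily large $j$, some $w\in\mathcal W$ has $\beta_j^L-\beta_{2j}^L\ge\delta$. The sequence $\max\{\beta_i^L,\delta/2\}$ then drops by at least $\delta/2$ on $[j,2j]$.

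Divide this range into $n=\lceil4(\rho+d)/\delta\rceil$ integer intervals of length at most $2j/n$. On one of them, say $[i,k]$, the exponents $\gamma=\beta_i^L$ and $\beta=\beta_k^L$ satisfy $\gamma\ge\delta/2$ and $\gamma-\beta\ge\delta/(2n)$. Decrease $k$ to a level at which the constraint defining $\beta$ is tight. Then $k>i$ and $w_k=L2^{-\beta k}$.

From $w_k\le w_i\le L2^{-\gamma i}$ and $k\le2i$ we get $\beta\ge\gamma/2\ge\delta/4$. The choice of $n$ gives $k(\beta+d)\le i(2\gamma+d)$.

The smoothings $v=w^{[k]}$ and $v'=w^{[i]}$ lie in $\mathcal W$ and have exponents $\beta$ and $\gamma$. For small $\varepsilon>0$ put
$$T=\big\lfloor2^{k(\beta+d)/(\zeta(\gamma)+\varepsilon)}\big\rfloor,\qquad B=T^{\zeta(\gamma)+\varepsilon}.$$
Then $B\le2^{k(\beta+d)}\le4B$ and $B\le2^{i(2\gamma+d)}$. Hence $\eta_B(v)\ge\min\{w_i,2^{-\gamma i}\}\ge w_i/L$. The two profiles agree up to level $i$, and $v'\le v\le w_i$ afterwards. They are therefore $(B,L)$-confusable.

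By (8), $H_B(v)\ge cB^{-\beta/(\beta+d)}$, so
$$TH_B(v)\ge c\,T^{\,\zeta(\beta)+\frac{\beta}{\beta+d}(\zeta(\beta)-\zeta(\gamma)-\varepsilon)}.$$
Both $\beta$ and $\gamma-\beta$ are bounded below independently of $j$. For a small fixed $\varepsilon$, the exponent therefore exceeds $\zeta(\beta)+2\varepsilon$.

If $\mathcal W$ were adaptable, Theorem 3(ii) would give $TH_B(v)\le2A\,T^{\zeta(\beta)+\varepsilon}$. Since $T\to\infty$ with $j$, this is a contradiction. ∎
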